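\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\asto}{\xrightarrow{\text{a.s.}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{assumption}[1]
  {\par\smallskip\textbf{#1:}\itshape}{\par\smallskip}
\newenvironment{pf}
  {\par\smallskip\noindent\emph{Proof.}}{\hfill$\Box$\par\smallskip}

\begin{document}

\title{\LARGE\bf A Short Proof of the Strong Uniform Consistency of
Minimum-Norm Confidence Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
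\maketitle

\begin{abstract}
The Minimum-Norm Confidence Envelope (MiNCE) method builds simultaneous,
finite-sample confidence bands for a band-limited regression function.
Cs\'aji and Horv\'ath recently showed that its regions shrink almost surely
to the true function, with or without measurement noise. We give a short,
self-contained proof of this theorem. The geometric part is a single
identity, obtained by expanding a squared norm, and it serves both
observation models. The probabilistic part is the strong law of large numbers
for a bounded majorant. Orthogonal decompositions and minimum-norm
interpolants are not needed. The argument also weakens the hypothesis of the
noisy case: it is enough that the confidence ellipsoids contract to the true
outputs in the maximum norm, rather than in the norm of the inverse Gram
matrix. Consistency of the bands and of the smoothed spectra follows.
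\end{abstract}

\begin{IEEEkeywords}
statistical learning, kernel methods, confidence bands, strong consistency
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{region} estimate for a regression function should meet two
requirements. It should have {\em coverage}, that is, contain the true
function with a prescribed probability. It should also be {\em consistent}:
as data accumulate, every function it contains should approach the true one.

For {\em band-limited} functions, Cs\'aji and Horv\'ath developed regions
with finite-sample coverage \cite{CH22,CH23,CH25}. These keep the functions
that agree with the data and respect an estimated bound on the norm of a
Reproducing Kernel Hilbert Space (RKHS). Related constructions include
deterministic envelopes under bounded noise \cite{SMJJ} and nonasymptotic
regions in Paley--Wiener and Sobolev spaces \cite{GR}.

In \cite{MiNCE}, Cs\'aji and Horv\'ath named their method {\em Minimum-Norm
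Confidence Envelope} (MiNCE) and proved its {\em strong uniform consistency}
for exact and for noisy outputs \cite[Theorems 3 and 5]{MiNCE}. We know of no
other proof. Theirs splits each candidate function into a minimum-norm
interpolant and an orthogonal remainder. Under noise, the interpolant varies
over a confidence ellipsoid of growing dimension. This calls for a two-point
distance estimate in terms of the inverse Gram matrix, limits for the extrema
of the associated quadratic form, and a limit for the norm bound, obtained by
separating inputs of high and low density \cite[Lemmas 7--9]{MiNCE}.

In this paper, we instead compare all candidates with one kernel expansion
that {\em does not change with the sample size}. Only a fixed number of
function values then enter the comparison, and a one-sided estimate of the
norm bound suffices. The contributions are the following:
\begin{enumerate}
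\item {\em A Short Proof}: Both consistency theorems follow from the identity
\eqref{eq:key} and the strong law of large numbers (SLLN). The substance of
the argument is in Lemmas \ref{lem:key} and \ref{lem:norm}. No result of
\cite{MiNCE} is assumed.
\item {\em A Weaker Hypothesis}: In the noisy case, the proof only needs the
largest coordinate error in the ellipsoid to vanish. The conditioning of the
Gram matrix plays no role.
\end{enumerate}

The principle behind Lemma \ref{lem:key} is classical. It is a form of the
{\em Radon--Riesz} property, by which weak convergence and convergence of
norms imply strong convergence \cite[pp.~78--80]{RN}. Such reasoning is
standard in regularization theory; see, e.g., \cite[Section 3]{GHS}. The
convergence of minimum-norm interpolants, a special case of the lemma, is
also well known \cite[Theorem 2]{Iske}. From \cite{MiNCE} we keep the density
argument for kernel expansions and the elementary inequalities
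\eqref{eq:band}, \eqref{eq:coord} and \eqref{eq:smooth}, all justified below.

\section{Kernels and Band-Limited Functions}

\subsection{Paley--Wiener Spaces}

Fix $\eta_1,\dots,\eta_d>0$. The {\em Paley--Wiener space} $\CH$ consists of
the continuous, square-integrable $f:\RR^d\to\RR$ whose Fourier transform
vanishes outside $\prod_j[-\eta_j,\eta_j]$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm,
which are those of $\mathcal{L}^2$. It is an RKHS \cite{Aronszajn}: the
{\em reproducing property} $f(x)=\langle f,k(\cdot,x)\rangle$ holds with the
strictly positive definite kernel
\[
k(u,v)\doteq\prod_{j=1}^d\frac{\sin(\eta_j(u_j-v_j))}{\pi(u_j-v_j)},
\]
extended by continuity. As
$\|k(\cdot,x)\|^2=k(x,x)=\zeta\doteq\prod_j(\eta_j/\pi)$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:sup}
\|f\|_\infty\le\sqrt{\zeta}\,\|f\|,\qquad f\in\CH.
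\end{equation}

\subsection{Approximate Interpolation under a Norm Bound}

Given a target $f_*\in\CH$, the {\em error} of a set $\CA\subseteq\CH$ is
\[
\Delta(\CA)\doteq\sup_{f\in\CA}\|f-f_*\|.
\]
The supremum of a nonnegative quantity over the empty set is zero. The
following lemma is deterministic.

\smallskip
\begin{lemma}\label{lem:key}
{\em Let $x_1,x_2,\dots$ be dense in $\RR^d$, and let the sets
$\CA_n\subseteq\CH$ satisfy, as $n\to\infty$,
\begin{enumerate}
\item[(a)] $\sup_{f\in\CA_n}|f(x_i)-f_*(x_i)|\to0$, for each fixed $i$;
\item[(b)] $\limsup_n\,\sup_{f\in\CA_n}\|f\|^2\le\|f_*\|^2$.
\end{enumerate}
Then $\Delta(\CA_n)\to0$.}
\end{lemma}

\begin{pf}
Fix a finite expansion $g=\sum_{i=1}^m a_i\,k(\cdot,x_i)$. For every
$f\in\CH$, the reproducing property gives
$\|f-g\|^2=\|f\|^2-2\sum_i a_if(x_i)+\|g\|^2$. Subtracting the same formula
for $f_*$, we obtain
\begin{equation}\label{eq:key}
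\begin{split}
\|f-g\|^2={}&\|f_*-g\|^2+\big(\|f\|^2-\|f_*\|^2\big)\\
&-2\sum_{i=1}^m a_i\big(f(x_i)-f_*(x_i)\big).
\end{split}
\end{equation}
By (a), the finite sum tends to zero uniformly over $\CA_n$. With (b), this
yields $\limsup_n\sup_{f\in\CA_n}\|f-g\|\le\|f_*-g\|$. Hence, by the triangle
inequality,
\[
\limsup_{n\to\infty}\Delta(\CA_n)\le2\,\|f_*-g\|.
\]
The right side can be made arbitrarily small, because the finite expansions
form a dense subspace of $\CH$. Indeed, an element orthogonal to all of them
vanishes at every $x_i$, so it is zero by continuity.
\end{pf}

\section{Nonparametric Confidence Bands}

\subsection{Data Generation and Main Assumptions}

At sample size $n$, we observe the first $n$ terms of a sequence
$(x_i,y_i)\in\RR^d\times\RR$, where $y_i=f_*(x_i)+\varepsilon_i$ and the
noises have mean zero. The standing hypotheses are those of \cite{MiNCE}.

\begin{assumption}{A1}
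The pairs $(x_i,y_i)$ are i.i.d., with $\mathbb{E}[y_i^2]<\infty$.
\end{assumption}
\begin{assumption}{A2}
The inputs have a known density $h_*$, which is positive everywhere on
$\RR^d$.
\end{assumption}
\begin{assumption}{A3}
We have $f_*\in\CH$, and $f_*^2\le\varrho\,h_*$ on $\RR^d$ for a constant
$\varrho>0$.
\end{assumption}

By A1 and A2, each of the countably many open balls with rational center and
radius almost surely (a.s.) receives an input. Thus, {\em the inputs are
a.s.\ dense}; they are also a.s.\ distinct. We fix a risk probability
$\alpha\in(0,1)$ and write
\[
\kappa_*\doteq\|f_*\|^2,\qquad
c_n\doteq\varrho\sqrt{\ln(1/\alpha)/(2n)}.
\]
Further, $[n]\doteq\{1,\dots,n\}$ and $a\wedge b\doteq\min\{a,b\}$.

\subsection{Objective: Strong Uniform Consistency}

A sequence of random regions $\CA_n\subseteq\CH$ is {\em strongly uniformly
consistent} if $\Delta(\CA_n)\asto0$. A nonempty region $\CA$ induces a
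{\em band} with endpoints $L(x)\doteq\inf_{f\in\CA}f(x)$ and
$U(x)\doteq\sup_{f\in\CA}f(x)$. The error of this band is
\[
W(\CA)\doteq\max\big\{\|L-f_*\|_\infty,\|U-f_*\|_\infty\big\}.
\]
An empty region induces the empty band, and $W(\emptyset)\doteq0$. By
\eqref{eq:sup}, all values $f(x)$ with $f\in\CA$ are within
$\sqrt{\zeta}\,\Delta(\CA)$ of $f_*(x)$. So are their infimum and supremum,
whence
\begin{equation}\label{eq:band}
W(\CA)\le\sqrt{\zeta}\,\Delta(\CA).
\end{equation}

\begin{remark}\label{rem:empty}
{\em Statements about endpoints therefore concern the sample sizes at which
the band is nonempty. Nonemptiness is also a hypothesis of
\cite[Theorem 2]{MiNCE}, from which the results on bands are derived there.
The Appendix shows that this proviso cannot be dropped.}
\end{remark}

\section{Outputs without Measurement Noise}

\subsection{Norm Bounds and Abstract Regions}

Suppose that $y_i=f_*(x_i)$ for all $i$. The MiNCE norm bound and confidence
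region are
\begin{align*}
\kappa_n&\doteq\frac1n\sum_{i=1}^n\frac{y_i^2}{h_*(x_i)}+c_n,\\
\CC_n&\doteq\big\{f\in\CH:\|f\|^2\le\kappa_n,\
f(x_i)=y_i\text{ for }i\in[n]\big\}.
\end{align*}
The summands of $\kappa_n$ are i.i.d., lie in $[0,\varrho]$, and have mean
$\int f_*^2=\kappa_*$. The margin $c_n$ is chosen so that Hoeffding's
inequality gives $\mathbb{P}(f_*\in\CC_n)\ge1-\alpha$.

\subsection{Strong Uniform Consistency}

We first recover \cite[Theorem 3]{MiNCE}.

\smallskip
\begin{theorem}\label{thm:free}
{\em Under A1--A3, if the outputs are noise-free, then
\[
\sup_{f\in\CC_n}\|f-f_*\|\asto0,\qquad\text{as }n\to\infty.
\]}
\end{theorem}

\begin{pf}
Apply Lemma \ref{lem:key} to $\CC_n$. The inputs are a.s.\ dense, the
supremum in (a) is zero once $n\ge i$, and (b) holds a.s.\ because
$\kappa_n\asto\kappa_*$ by the SLLN.
\end{pf}

Let $\hat f_n$ be the element of least norm in $\CH$ that interpolates the
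first $n$ observations. The {\em outer approximation} $\CO_n$ of \cite{MiNCE}
is the closed ball in $\CH$ with center $\hat f_n$ and radius
$r_n\doteq(\max\{\kappa_n-\|\hat f_n\|^2,0\})^{1/2}$.

\smallskip
\begin{corollary}\label{cor:free}
{\em In the setting of Theorem \ref{thm:free}, we have $W(\CC_n)\asto0$ and
$\Delta(\CO_n)\asto0$.}
\end{corollary}

\begin{pf}
The first claim follows from \eqref{eq:band}. Since $f_*$ is itself an
interpolant, $\|\hat f_n\|\le\|f_*\|$, so Lemma \ref{lem:key} with
$\CA_n=\{\hat f_n\}$ gives $\|\hat f_n-f_*\|\asto0$. Consequently
$r_n\asto0$, and $\Delta(\CO_n)=r_n+\|\hat f_n-f_*\|\asto0$.
\end{pf}

\section{Outputs with Measurement Noise}

\subsection{Confidence Ellipsoids}

With noise, MiNCE picks $n_0=n_0(n)\le n$ and uses the whole sample to build
an ellipsoid $\CE_n\subseteq\RR^{n_0}$, with center $\hat z_n$, for the
unobserved vector $z_*\doteq(f_*(x_1),\dots,f_*(x_{n_0}))\tr$. Gradient
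perturbation \cite{CK} is one way to do so. Let
$K\doteq[k(x_i,x_j)]_{i,j\in[n_0]}$, which is a.s.\ positive definite, and let
$\|v\|_{K^{-1}}^2\doteq v\tr K^{-1}v$. Two more hypotheses are made in
\cite{MiNCE}.

\begin{assumption}{A4}
For the chosen $\beta\in(0,1)$, $\mathbb{P}(z_*\in\CE_n)\ge1-\beta$.
\end{assumption}
\begin{assumption}{A5}
As $n\to\infty$, we have $n_0\to\infty$,
\[
\sup_{z,z'\in\CE_n}\|z-z'\|_{K^{-1}}\asto0,\quad
\|\hat z_n-z_*\|_{K^{-1}}\asto0.
\]
\end{assumption}

Assumption A4 matters only for coverage. In place of A5, the following
condition will be enough.

\begin{assumption}{A5$'$}
As $n\to\infty$, we have $n_0\to\infty$ and
\[
\delta_n\doteq\sup_{z\in\CE_n}\,\max_{i\in[n_0]}|z_i-f_*(x_i)|\asto0.
\]
\end{assumption}

To see that {\em A5 implies A5$'$}, let $e_i$ be the $i$th standard basis
vector. As $K_{ii}=\zeta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:coord}
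|v_i|=\big|(K^{1/2}e_i)\tr K^{-1/2}v\big|\le\sqrt{\zeta}\,\|v\|_{K^{-1}}.
\end{equation}
Apply this to $v=z-\hat z_n$ and to $v=\hat z_n-z_*$, and add the two bounds,
recalling that $\hat z_n\in\CE_n$.

\subsection{Norm Bounds and Abstract Regions}

The norm bound now takes the worst case over the ellipsoid, either jointly or
term by term:
\begin{align*}
\underline\tau_n&\doteq\sup_{z\in\CE_n}\frac1{n_0}\sum_{i=1}^{n_0}
\Big(\frac{z_i^2}{h_*(x_i)}\wedge\varrho\Big)+c_{n_0},\\
\overline\tau_n&\doteq\frac1{n_0}\sum_{i=1}^{n_0}\,\sup_{z\in\CE_n}
\Big(\frac{z_i^2}{h_*(x_i)}\wedge\varrho\Big)+c_{n_0}.
\end{align*}
Clearly, $\underline\tau_n\le\overline\tau_n$. For any choice of
$t_n\in[\underline\tau_n,\overline\tau_n]$, let
\[
\DD_n\doteq\big\{f\in\CH:\|f\|^2\le t_n,\
(f(x_i))_{i\in[n_0]}\in\CE_n\big\}.
\]
In \cite{MiNCE}, the two bounds are called $\tau_0$ and $\tau_n$,
respectively. The region is defined there with the first, and
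\cite[Remark 4]{MiNCE} permits any value between the two.

\subsection{Strong Uniform Consistency}

Condition (b) of Lemma \ref{lem:key} asks only for an upper estimate of the
norm bound, which a majorant provides.

\smallskip
\begin{lemma}\label{lem:norm}
{\em Under A1--A3 and A5$'$, we a.s.\ have
$\limsup_n\overline\tau_n\le\kappa_*$.}
\end{lemma}

\begin{pf}
For $s>0$, consider the bounded function
\[
\psi_s(x)\doteq\frac{(|f_*(x)|+s)^2}{h_*(x)}\wedge\varrho.
\]
With probability one, $\delta_n\to0$ and the SLLN holds for
$\{\psi_s(x_i)\}$ for every rational $s>0$. Fix such an outcome and such an
$s$. Once $\delta_n\le s$, the $i$th summand of $\overline\tau_n$ is at most
$\psi_s(x_i)$, for all $i\in[n_0]$. Since $n_0\to\infty$ and $c_{n_0}\to0$,
\[
\limsup_{n\to\infty}\overline\tau_n
\le\lim_{n\to\infty}\frac1{n_0}\sum_{i=1}^{n_0}\psi_s(x_i)
=\int_{\RR^d}\psi_s\,h_*.
\]
As $s\downarrow0$, the integrand tends to $f_*^2$ by A3, and it is dominated
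by the integrable function $\varrho\,h_*$. Thus the integral tends to
$\kappa_*$.
\end{pf}

The main result follows; it contains \cite[Theorem 5]{MiNCE}.

\smallskip
\begin{theorem}\label{thm:noisy}
{\em Under A1--A3 and A5$'$, and in particular under A1--A5,
\[
\sup_{f\in\DD_n}\|f-f_*\|\asto0,\qquad\text{as }n\to\infty.
\]}
\end{theorem}

\begin{pf}
Apply Lemma \ref{lem:key} to $\DD_n$. The inputs are a.s.\ dense. For fixed
$i$, eventually $i\le n_0$, and then the supremum in (a) is at most
$\delta_n$, which a.s.\ tends to zero. Every $f\in\DD_n$ has
$\|f\|^2\le\overline\tau_n$, so (b) holds a.s.\ by Lemma \ref{lem:norm}.
\end{pf}

Inequality \eqref{eq:band} carries this over to the bands.

\smallskip
\begin{corollary}\label{cor:noisy}
{\em In the setting of Theorem \ref{thm:noisy}, we have $W(\DD_n)\asto0$.}
\end{corollary}

\smallskip
\begin{remark}
{\em A5$'$ is strictly weaker than A5. Let $\lambda_n$ be the least eigenvalue
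of $K$. Testing $K$ on $e_i-e_j$ gives $\lambda_n\le\zeta-k(x_i,x_j)$ for
$i\ne j$, so $\lambda_n\asto0$ as $n_0\to\infty$, the inputs being dense. The
Euclidean ball of radius $\sqrt{\lambda_n}$ around $z_*$ then satisfies
A5$'$, while its diameter in $\|\cdot\|_{K^{-1}}$ is always $2$.

It is noted in \cite[Remark 5]{MiNCE} that Euclidean accuracy of $\hat z_n$
does not control its interpolant in the RKHS norm. The regions do not need
this control: output vectors that cannot be interpolated within the norm
bound contribute no function to $\DD_n$.}
\end{remark}

\section{Robust Spectral Estimation}

Let $\mathcal{F}$ be the unitary Fourier transform, and let
$\phi\in\mathcal{L}^1\cap\mathcal{L}^2$ be a window with $\|\phi\|_1=1$. The
{\em smoothed spectrum} of $f\in\CH$ is the convolution
$\CS_\phi f\doteq(\mathcal{F}f)\star\phi$. Plancherel's theorem, combined with
Young's inequality and with the Cauchy--Schwarz inequality, respectively,
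gives
\begin{equation}\label{eq:smooth}
\|\CS_\phi f\|_2\le\|f\|,\qquad
\|\CS_\phi f\|_\infty\le\|\phi\|_2\,\|f\|.
\end{equation}
Applying \eqref{eq:smooth} to $f-f_*$ proves the next statement. Its case
$\CA_n=\CO_n$, $p=2$ is the consistency part of \cite[Corollary 4]{MiNCE}.

\smallskip
\begin{corollary}
{\em Let $\CA_n$ be $\CC_n$ or $\CO_n$ in the setting of Theorem
\ref{thm:free}, or $\DD_n$ in that of Theorem \ref{thm:noisy}. For
$p\in\{2,\infty\}$,
\[
\sup_{f\in\CA_n}\|\CS_\phi f-\CS_\phi f_*\|_p\asto0,
\qquad\text{as }n\to\infty.
\]}
\end{corollary}

The noise-free confidence disk of \cite{MiNCE} at frequency $\omega$ has
center $(\CS_\phi\hat f_n)(\omega)$ and radius $r_n\|\phi\|_2$. By
\eqref{eq:smooth}, its points are within $\|\phi\|_2\,\Delta(\CO_n)$ of
$(\CS_\phi f_*)(\omega)$. Hence these disks also contract a.s., uniformly in
$\omega$.

\section{Conclusions}

MiNCE regions are consistent for two reasons: their members approach the true
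function at each fixed sample input, and their norms are asymptotically no
larger than the true norm. Identity \eqref{eq:key} turns these two facts into
convergence in the RKHS norm, uniformly over the region. This recovers the
consistency theorems of \cite{MiNCE} under a weaker condition on the
ellipsoids.

As in \cite{MiNCE}, contraction of the ellipsoids is a hypothesis, to be
checked for the method that produces them. Under A5$'$, that check involves
only coordinate errors. Finally, the proof of Lemma \ref{lem:key} works in
every RKHS of continuous functions on $\RR^d$, so an extension of the two
theorems to other kernels requires only a suitable norm bound.

\begin{thebibliography}{99}

\bibitem{CH22}
B.~Cs.~Cs\'aji and B.~Horv\'ath, ``Nonparametric, nonasymptotic confidence
bands with Paley--Wiener kernels for band-limited functions,'' {\em IEEE
Control Systems Letters}, vol.~6, 2022. arXiv:2206.13629.

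\bibitem{CH23}
B.~Cs.~Cs\'aji and B.~Horv\'ath, ``Improving kernel-based nonasymptotic
simultaneous confidence bands,'' arXiv:2401.15791, 2024.

\bibitem{CH25}
B.~Cs.~Cs\'aji and B.~Horv\'ath, ``Derandomizing simultaneous confidence
regions for band-limited functions by improved norm bounds and
majority-voting schemes,'' arXiv:2506.17764, 2025.

\bibitem{SMJJ}
P.~Scharnhorst, E.~T.~Maddalena, Y.~Jiang, and C.~N.~Jones, ``Robust
uncertainty bounds in reproducing kernel Hilbert spaces: A convex
optimization approach,'' arXiv:2104.09582, 2021.

\bibitem{GR}
F.~Gamboa and O.~Roustant, ``Non-asymptotic confidence regions on RKHS. The
Paley--Wiener and standard Sobolev space cases,'' arXiv:2507.06657, 2025.

\bibitem{MiNCE}
B.~Cs.~Cs\'aji and B.~Horv\'ath, ``MiNCE: Nonparametric, strongly consistent
confidence envelopes for band-limited functions and their smoothed spectra,''
arXiv:2609.09436, 2026.

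\bibitem{RN}
F.~Riesz and B.~Sz.-Nagy, {\em Functional Analysis}. Dover, 1990.

\bibitem{GHS}
M.~Grasmair, M.~Haltmeier, and O.~Scherzer, ``The residual method for
regularizing ill-posed problems,'' arXiv:0905.1187, 2009.

\bibitem{Iske}
A.~Iske, ``On the convergence of irregular sampling in reproducing kernel
Hilbert spaces,'' arXiv:2504.13623, 2025.

\bibitem{Aronszajn}
N.~Aronszajn, ``Theory of reproducing kernels,'' {\em Transactions of the
American Mathematical Society}, vol.~68, no.~3, pp.~337--404, 1950.

\bibitem{CK}
B.~Cs.~Cs\'aji and K.~B.~Kis, ``Distribution-free uncertainty quantification
for kernel methods by gradient perturbations,'' {\em Machine Learning},
vol.~108, 2019.

\end{thebibliography}

\appendix[Empty Regions]

The following example supports Remark \ref{rem:empty}. It is not used in the
consistency proofs.

\smallskip
\begin{proposition}
{\em There is a noise-free model satisfying A1--A3 in which, for every
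$\alpha\in(0,1)$, with positive probability $\CC_n$ is empty for infinitely
many $n$.}
\end{proposition}

\begin{pf}
Take $d=1$, $\eta_1=2$, $f_*(x)=(\sin(x)/x)^2$ and $h_*(x)=1/(\pi(1+x^2))$.
The ratio $f_*^2/h_*$ is continuous, nonconstant, Lebesgue integrable, and at
most $\varrho=2\pi$.

The i.i.d.\ random elements $\xi_i\doteq f_*(x_i)\,k(\cdot,x_i)/h_*(x_i)$
satisfy $\mathbb{E}\|\xi_i\|^2=\zeta\int f_*^2/h_*<\infty$. Their mean is
$f_*$, as $\mathbb{E}\langle\xi_i,u\rangle=\int f_*u$ for all $u\in\CH$. Thus
$g_n\doteq\frac1n\sum_{i=1}^n\xi_i$ has $\mathbb{E}\|f_*-g_n\|^2=O(1/n)$. If
$\CC_n$ contains some $f$, then \eqref{eq:key} with $g=g_n$ gives
\[
0\le\|f-g_n\|^2\le T_n\doteq\|f_*-g_n\|^2+\kappa_n-\kappa_*.
\]
So $\CC_n$ is empty whenever $T_n<0$. Now $\sqrt n\,\|f_*-g_n\|^2\to0$ in
probability, and $\sqrt n\,c_n$ is constant. By the central limit theorem,
$\sqrt n\,T_n$ therefore converges in distribution to a normal law with
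variance $\mathrm{Var}(f_*^2(x_1)/h_*(x_1))>0$. Hence
$\mathbb{P}(T_n<0\text{ infinitely often})\ge\lim_n\mathbb{P}(T_n<0)>0$.
\end{pf}

\end{document}
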